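# Sharp error bounds for state constrained boundary control problems: Meshes, the logarithm and the parameter coupling

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K20, 49M25, 65N15, 65N30.

*Key words and phrases.* Optimal control, state constraints, boundary control, virtual control, finite elements, lower bounds.

**Abstract.** Krumbiegel, Meyer and Rösch proved the order $h|\log h|^{1/2}$ for a Neumann boundary control problem with a Lipschitz state bound in an inner subdomain of a convex polygon or polyhedron. Their scheme combines a virtual control with linear elements on quasi-uniform meshes. For a Lipschitz subdomain and control bounds $u_a<0<u_b$, we bound its worst-case error from both sides, for all values of the regularization parameters. The two bounds differ only by the factor $|\log h|^{1/2}$ in the mesh term. They give a necessary and sufficient coupling of the parameters with the mesh size, and they exclude any rate better than $h$ on every sequence of such meshes. For uniform refinements of a planar coarse mesh, the logarithm is absent if an explicit condition holds at all coarse vertices in the closed subdomain. It is present if the condition fails at a vertex inside. In that case, and on related prismatic meshes in three dimensions, a fixed problem with a state bound of any prescribed finite smoothness attains the order $h|\log h|^{1/2}$ along a subsequence, without regularization or under the known coupling.

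## 1. Introduction

We study the limits of accuracy of a finite element scheme for the problem

$$
\left.\begin{aligned}
&\min\ J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Gamma)}^2,\\
&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega',
\end{aligned}\right\}\tag{P}
$$

where $\Omega'\subset\subset\Omega\subset\mathbb R^d$ and $d\in\{2,3\}$. Let $V_h$ be the space of continuous piecewise linear functions and $U_h$ its trace space. Krumbiegel, Meyer and Rösch [10] add a virtual control $v_h\in V_h$ and solve

$$
\left.\begin{aligned}
&\min\ J(y_h,u_h)+\tfrac\psi2\|v_h\|_{L^2(\Omega)}^2\quad\text{over }V_h\times U_h\times V_h,\\
&\int_\Omega(\nabla y_h\cdot\nabla z+y_hz)=\int_\Gamma u_hz+\phi\int_\Omega v_hz\quad\forall z\in V_h,\\
&u_a\le u_h\le u_b\ \text{ on }\Gamma,\qquad y_h+\xi v_h\ge y_c\ \text{ in }\Omega'.
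\end{aligned}\right\}\tag{P$_h$}
$$

Here $\psi>0$ and $\phi,\xi\ge0$. The substitution $w_h=\sqrt\psi\,v_h$ shows that only the quotients

$$\kappa:=\phi/\sqrt\psi,\qquad \eta:=\xi/\sqrt\psi$$

matter. The choice $\kappa=\eta=0$ is the unregularized scheme. With $(\bar y,\bar u)$ the solution of (P), the main result of [10] is

$$E:=\|\bar u-u_h\|_{L^2(\Gamma)}+\|\bar y-y_h\|_{L^2(\Omega)}\le Ch|\log h|^{1/2},\tag{1.1}$$

provided that

$$\kappa+\eta\le\big(h|\log h|^{1/2}\big)^{1+d}.\tag{1.2}$$

The right side of (1.1) is the square root of the pointwise error bound for the state equation, and the computations in [10] converge faster. This raises three questions. Can a better mesh or a better choice of parameters avoid the square root? Is the logarithm needed? How far can (1.2) be relaxed?

Upper bounds for related problems are found in [5, 15] for distributed control and in [13] for Dirichlet control. The regularization error $(\kappa+\eta)^{1/(d+1)}$ behind (1.2) goes back to [11]. For the Moreau–Yosida regularization, an inverse estimate is used in [7] to couple the parameter with the mesh size, and [8] relates the regularization error to the smoothness of the state. Merino, Neitzel and Tröltzsch [14] obtain the order $h|\log h|^{1/2}$ for finitely many control parameters, and a higher order for special active sets. That a displaced touching point causes a first order error is familiar from semi-infinite programming, see [14, 18]. For the state equation alone, the logarithm in the maximum norm is known to be necessary, see [1, 2, 6] for $d=2$ and Kopteva [9] for $d=3$. These results do not decide the question for (1.1), because a perturbation of a constraint often moves the solution by much less than its square root. We know of no earlier lower bounds for (P$_h$).

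Put

$$\theta:=\min\{\eta h^{-d/2},\ \eta^{1/(d+1)}\}.$$

We prove that the largest error $\mathcal E$ over a sufficiently large bounded class of data satisfies

$$c\min\{1,\ h+\kappa+\theta\}\ \le\ \mathcal E\ \le\ C\min\{1,\ h|\log h|^{1/2}+\kappa+\theta\}\tag{1.3}$$

on every sufficiently fine quasi-uniform mesh, for all $\kappa,\eta\ge0$. Both ends occur on standard meshes. Take the geometry of the experiment in [10], $\Omega=(0,1)^2$ and $\Omega'=(\frac14,\frac34)^2$. If the square is cut along one diagonal and refined uniformly, the left side of (1.3) is the exact order. If it is cut along both diagonals, the right side is the exact order.

The lower bounds also apply to estimates whose constant may depend arbitrarily on the data. In particular, (1.1) holds for all data if and only if

$$\kappa=O\big(h|\log h|^{1/2}\big)\quad\text{and}\quad \eta=O\big(h^{1+d/2}|\log h|^{1/2}\big).\tag{1.4}$$

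Our constructions use the distance between the control and the state constraint. Two multipliers with disjoint supports can produce almost the same adjoint state on $\Gamma$. We design contact sets on which this difference has a prescribed size $\sigma$. If the error were $o(\sigma)$, the discrete multiplier would have to stay near the exact one. A perturbation of the constraint of size $\sigma^2$ makes this incompatible with optimality.

The plan is as follows. Section 2 introduces the data classes and a family of problems with known solutions. Section 3 collects properties of the meshes and of the discrete problem. The upper bound is proved in Section 4, and three lower bounds in Section 5. Section 6 combines them. An error expansion is deferred to Appendix A.

### 1.1. Assumptions and notation

**Assumption 1.1.** *The domain $\Omega$ is a bounded convex polygon or polyhedron, and $\Omega'\subset\subset\Omega$ is a Lipschitz domain. The numbers $\nu>0$ and $u_a<0<u_b$ are fixed.*

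The signs of the control bounds are used only for the lower estimates.

**Assumption 1.2.** *The meshes are conforming and simplicial with largest diameter $h$. Every element contains a ball of radius $3\varrho h$, where $\varrho>0$ is fixed.*

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add the subscript $\Gamma$ for $L^2(\Gamma)$. Measures are supported in $\overline{\Omega'}$. Their total variation is $\|\cdot\|_{\mathcal M}$, and $\langle m,f\rangle=\int f\,dm$. We fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline{\Omega'}$. The constants $c,C>0$ do not depend on $h,\kappa,\eta$, and $h$ is always sufficiently small. A *discretization sequence* is a sequence of meshes with $h_j\to0$, together with parameters $\kappa_j,\eta_j\ge0$. We often omit the index $j$.

## 2. The continuous problem

We first record the properties of the state equation that we need, and then construct the test problems.

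### 2.1. The state equation

Let $a(y,z)=(\nabla y,\nabla z)+(y,z)$. For a function or measure $f$, let $Gf$ solve $-\Delta y+y=f$, $\partial_ny=0$. Let $Su$ be the state of the control $u$. The operator $G$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$. The functions $S1$ and $G\delta_x$ are positive in $\Omega$. By [10, Lemma 2.2] and interior regularity,

$$\|Su\|+\|Su\|_{C^k(\bar\omega)}\le C\|u\|_{H^1(\Gamma)^*}\qquad(\omega\subset\subset\Omega,\ k\in\mathbb N).\tag{2.1}$$

The effect of a measure on the boundary is described by the seminorm $|m|_*:=\|Gm\|_\Gamma$. We have

$$\langle m,Su\rangle=(Gm,u)_\Gamma\le|m|_*\|u\|_\Gamma.\tag{2.2}$$

By (2.1), moving every part of a measure $m$ by a distance at most $r$ changes it by at most $Cr\|m\|_{\mathcal M}$ in this seminorm.

An *entire solution* is a solution $Y$ of $-\Delta Y+Y=0$ in $\mathbb R^d$. It equals $S(\partial_nY)$, so (2.2) applies to it. We also use the mean value formula: the mean of a solution over $\partial B_r(x)$ is $\Phi(r)$ times its value at $x$. Here $\Phi(r)=I_0(r)$ for $d=2$ and $\Phi(r)=\sinh(r)/r$ for $d=3$, and $I_n$ denotes the modified Bessel function.

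Fix an open face $F$ of $\Gamma$, and let $\mathcal U=C_c^\infty(F)$, extended by zero. The next lemma is the classical Runge property, cf. [12].

**Lemma 2.1.** *Let $\omega\subset\subset\Omega$. Every entire solution is a limit in $C^2(\bar\omega)$ of functions $Su$ with $u\in\mathcal U$.*

*Proof.* Choose a convex $\omega_1$ with $\omega\subset\subset\omega_1\subset\subset\Omega$. If $f\in L^2(\omega_1)$ is orthogonal to $S\mathcal U$, then $Gf$ has zero Cauchy data on $F$. By unique continuation it vanishes in $\Omega\setminus\bar\omega_1$, hence on $\Gamma$. So $f$ is orthogonal to $Su$ for all $u\in L^2(\Gamma)$. This gives approximation in $L^2(\omega_1)$, and interior regularity gives the claim. ∎

### 2.2. Data classes and optimality conditions

Let $\mathcal D_M$ be the set of pairs $(y_d,y_c)$ with

$$\|y_d\|\le M,\qquad\|y_c\|_{C^{0,1}(\overline{\Omega'})}\le M,\qquad Su_b\ge y_c+1/M\ \text{ in }\Omega'.$$

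By the maximum principle, $u_b$ is a Slater point whenever there is one. So $\bigcup_M\mathcal D_M$ is the set of data admitted in [10].

For such data, a feasible $\bar u$ with state $\bar y$ is optimal if and only if there is a measure $\mu\ge0$ with

$$\bar p=G(\bar y-y_d-\mu),\qquad(\nu\bar u+\bar p,u-\bar u)_\Gamma\ge0,\qquad\langle\mu,g\rangle=0\tag{2.3}$$

for all $u_a\le u\le u_b$, see [4] and [10, Theorem 2.4]. Here $g:=\bar y-y_c$ is the *gap*. Since $\bar u$ minimizes the Lagrangian,

$$0\le J(\bar y,\bar u)\le J(Su_b,u_b)-\langle\mu,Su_b-y_c\rangle,\tag{2.4}$$

which bounds $\mu$. Hence $(1-\chi)\bar p$ is bounded in $H^2(\Omega)$. The control $\bar u$ is the pointwise projection of $-\bar p/\nu$ onto $[u_a,u_b]$. Uniformly on $\mathcal D_M$, we therefore have

$$\|\mu\|_{\mathcal M}+\|\bar p\|_{H^1(\Gamma)}+\|\bar u\|_{H^1(\Gamma)}+\|g\|_{C^{0,1}(\overline{\Omega'})}\le C.\tag{2.5}$$

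### 2.3. Test problems

Let $u_*=\frac12\min\{-u_a,u_b\}$. Choose $\bar u\in\mathcal U$ with $|\bar u|\le u_*$, a point $x_0\in\Omega'$, and a Lipschitz function $g\ge0$ with $g(x_0)=0$. Extend $-\nu\bar u$ constantly in the direction normal to $F$ and cut it off. This gives $p_0\in C^\infty(\bar\Omega)$ with $p_0=-\nu\bar u$ and $\partial_np_0=0$ on $\Gamma$. Define

$$\bar y=S\bar u,\qquad\bar p=p_0-\chi G\delta_{x_0},\qquad y_c=\bar y-g,\qquad y_d=\bar y-(-\Delta\bar p+\bar p+\delta_{x_0}).$$

The last bracket is a smooth function. Conditions (2.3) hold with

$$\mu=\delta_{x_0},\qquad\nu\bar u+\bar p=0\ \text{ on }\Gamma.$$

We call this the *test problem* $(\bar u,x_0,g)$. Since $Su_b-y_c\ge u_*S1$, its data lie in a class $\mathcal D_M$, where $M$ depends on $\bar u$ and the Lipschitz constant of $g$, but not on $x_0$.

## 3. The discrete problem

This section contains the finite element estimates, the two kinds of mesh families, and the discrete optimality system.

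### 3.1. Estimates for the state equation

Let $G_h$ and $S_h$ be the Galerkin approximations of $G$ and $S$. Let $R_h$ be the Ritz projection and $I_h$ the nodal interpolation.

Suppose that $\omega\subset\subset\omega_1\subset\subset\Omega$, $y\in C^2(\bar\omega_1)$ and $z\in V_h$, and that $a(y-z,\cdot)$ vanishes on all functions of $V_h$ supported in $\omega_1$. The interior estimates of Schatz and Wahlbin [16, 17] state that

$$
\begin{aligned}
\|y-z\|_{L^\infty(\omega)}&\le C\big(h^2|\log h|\,\|y\|_{C^2(\bar\omega_1)}+\|y-z\|_{L^2(\omega_1)}\big),\\
\|\nabla(y-z)\|_{L^\infty(\omega)}&\le C\big(h\|y\|_{C^2(\bar\omega_1)}+\|y-z\|_{L^2(\omega_1)}\big).
\end{aligned}\tag{3.1}
$$

Together with the usual $L^2$ estimates, see [3] and [10, Theorem 3.2], we have

$$\|(S-S_h)u\|+\|(S-S_h)u\|_{L^\infty(\omega)}\le Ch^{3/2}\|u\|_\Gamma,\qquad\|(S-S_h)u\|\le Ch^2\|u\|_{H^1(\Gamma)},\tag{3.2}$$

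$$\|\nabla(S-S_h)u\|_{L^\infty(\omega)}\le Ch\|u\|_\Gamma.\tag{3.3}$$

The $H^2$ regularity and an inverse estimate give

$$\|(G-G_h)f\|_{L^\infty(\Omega)}\le Ch^{2-d/2}\|f\|.\tag{3.4}$$

So $G_h$ is uniformly bounded from $L^2$ to $L^\infty$, and from measures to $L^2$. The dual form of (3.2) is

$$\|(G-G_h)(f+m)\|_\Gamma\le Ch^{3/2}(\|f\|+\|m\|_{\mathcal M}).\tag{3.5}$$

We measure the pointwise accuracy of a mesh by

$$\beta_h:=h^2+\sup_{\|u\|_{H^1(\Gamma)}\le1}\|(S-S_h)u\|_{L^\infty(\Omega')}\le Ch^2|\log h|.\tag{3.6}$$

Finally, the quasi-interpolation $\Pi_h$ into $U_h$ from [10, Section 3.2] preserves the control bounds, is stable in $H^1(\Gamma)$, and satisfies

$$h\|u-\Pi_hu\|_\Gamma+\|u-\Pi_hu\|_{H^1(\Gamma)^*}\le Ch^2\|u\|_{H^1(\Gamma)}.\tag{3.7}$$

### 3.2. Uniformly refined meshes

The *uniform refinements* of a planar coarse mesh arise by dividing every triangle into $N^2$ congruent triangles along lines parallel to its sides.

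Let $x_*$ be an interior coarse vertex. For a coarse triangle $T$ at $x_*$, let $b_0,b_1,b_2$ be its cyclically oriented edge vectors, with $b_0$ opposite to $x_*$. For symmetric $2\times2$ matrices $H$ put

$$Q_{x_*}(H):=\sum_{T\ni x_*}\frac1{24|T|}\sum_{k=0}^2(b_k\cdot b_0)\,b_k^{\top}Hb_k.\tag{3.8}$$

This is the consistency error of the finite element stencil at $x_*$ on a quadratic polynomial with Hessian $H$, see Appendix A.

**Definition 3.1.** A family of meshes is *balanced* if $d=2$, it consists of the uniform refinements of one coarse mesh, and $Q_{x_*}=0$ for all coarse vertices $x_*\in\overline{\Omega'}$. It is *unbalanced at $x_0\in\Omega'$* in either of the following cases.

(a) $d=2$, the family consists of the uniform refinements of one coarse mesh, and $x_0$ is a coarse vertex with $Q_{x_0}\ne0$.

(b) $\Omega=\Omega_2\times(0,1)$, and $x_0$ lies above a coarse vertex $x_*$ of $\Omega_2$ with $Q_{x_*}\neq0$. The mesh is the product of the $N$-th uniform refinement of $\Omega_2$ with $N$ equal layers. Every prism is split conformingly into three tetrahedra, in the same way in each layer.

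Prismatic meshes of this kind were used in [9]. We write $x'=(x_1,x_2)$ in both dimensions. The next lemma is proved in Appendix A.

**Lemma 3.2.** *(i) For a balanced family, $\beta_h\le Ch^2$.*

*(ii) Let the family be unbalanced at $x_0$. There is a ball $B$ about $x_0$ such that, for every $\gamma>0$, there are $\bar u\in\mathcal U$ with $|\bar u|\le u_*$ and $c_0>0$ satisfying*

$$\Big|(S-S_h)\bar u(x)+c_0h^2\log\frac1{|x'-x_0'|+h}\Big|\le\gamma c_0h^2|\log h|$$

*for all $x\in B$ and all small $h$.*

### 3.3. Optimality system and uniform bounds

For data in $\mathcal D_M$ and small $h$, the pair $(u_b,0)$ is a Slater point of (P$_h$) with margin $1/(2M)$. Define $P_hm\in V_h$ by $(P_hm,z)=\langle m,z\rangle$ for all $z\in V_h$. The solution of (P$_h$) has a multiplier $\mu_h\ge0$, a measure, such that

$$y_h=S_hu_h+\kappa G_hw_h,\qquad p_h=G_h(y_h-y_d-\mu_h),\qquad w_h=\eta P_h\mu_h-\kappa p_h,\tag{3.9}$$

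$$(\nu u_h+p_h,u-u_h)_\Gamma\ge0\quad\text{for all }u\in U_h\text{ with }u_a\le u\le u_b,\tag{3.10}$$

$$s_h:=y_h+\eta w_h-y_c\ge0\ \text{ in }\overline{\Omega'},\qquad\langle\mu_h,s_h\rangle=0.\tag{3.11}$$

The contribution of the virtual control to the constraint is

$$z_h:=\kappa G_hw_h+\eta w_h.$$

**Lemma 3.3.** *Uniformly on $\mathcal D_M$ and for all $\kappa,\eta\ge0$,*

$$\|\mu_h\|_{\mathcal M}+\|y_h\|+\|w_h\|+\|p_h\|+\|p_h\|_{L^\infty(\Gamma)}\le C,$$

$$\|w_h\|\le C(\kappa+\eta h^{-d/2}),\qquad\|z_h\|_{L^\infty(\Omega)}\le C(\kappa+\eta h^{-d/2})^2.\tag{3.12}$$

*Proof.* The discrete analogue of (2.4) bounds $\mu_h$, $y_h$ and $w_h$. Then (3.4) bounds $\|p_h\|$.

The function $q=(1-\chi)G(y_h-y_d-\mu_h)$ is bounded in $H^2(\Omega)$. By (3.5) and interpolation, $\|p_h-I_hq\|_\Gamma\le Ch^{3/2}$. The inverse estimate on $\Gamma$ costs the factor $h^{-(d-1)/2}$, so $p_h$ is bounded on $\Gamma$.

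Finally, $\|z\|_{L^\infty}\le Ch^{-d/2}\|z\|$ on $V_h$, and hence $\|P_h\mu_h\|\le Ch^{-d/2}$. With (3.9) and (3.4), this gives (3.12). ∎

## 4. The upper bound

We test the discrete constraint with an averaged multiplier. Let $\theta\le1$ and $\ell:=\max\{h,\theta^2\}$. Distinguishing the cases $\eta\le h^{(d+1)/2}$ and $\eta>h^{(d+1)/2}$, one finds

$$\eta=\theta\,\ell^{d/2}.\tag{4.1}$$

In particular, $\theta=\eta h^{-d/2}$ whenever $\theta^2\le h$.

For a measure $m\ge0$ and $0<t\le1$, let $m^t$ be obtained by spreading the mass at each point $x$ uniformly over $B_{t\theta^2}(x)\cap\Omega'$. If $\theta=0$, put $m^t=m$.

**Lemma 4.1.** *For all $z\in V_h$,*

$$\eta|\langle m^t,z\rangle|\le Ct^{-d/2}\theta\,\Big(\|m\|_{\mathcal M}\,\sup_xm(B_{2\ell}(x))\Big)^{1/2}\|z\|.$$

*Proof.* Let $\theta>0$. The mean of $|z|$ over $B_{t\theta^2}(x)\cap\Omega'$ is at most $C(t\ell)^{-d/2}\|z\|_{L^2(B_{2\ell}(x)\cap\Omega)}$. For $\ell=\theta^2$ this follows from the Cauchy–Schwarz inequality, since $\Omega'$ is Lipschitz. For $\ell=h$ it is an inverse estimate. Integrate with respect to $m$, and use the Cauchy–Schwarz inequality, Fubini's theorem and (4.1). ∎

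**Theorem 4.2.** *Uniformly on $\mathcal D_M$ and for all $\kappa,\eta\ge0$,*

$$E^2+\|w_h\|^2+\langle\mu_h,g\rangle\le C(\beta_h+\kappa^2+\theta^2).$$

*For test problems with $\bar u=0$, the term $\beta_h$ can be replaced by $h^3$.*

*Proof.* The left side is bounded, so we may assume $\theta\le1$. Put

$$\tilde u=\Pi_h\bar u,\qquad\tilde e=\bar y-S_h\tilde u,\qquad\tilde p=G_h(\bar y-y_d-\mu).$$

Since $\tilde e=S(\bar u-\tilde u)+(S-S_h)\tilde u$, we have $\|\tilde e\|\le Ch^2$ and $\|\tilde e\|_{L^\infty(\Omega')}\le C\beta_h$. Further put

$$u'=u_h-\tilde u,\qquad y'=S_hu'+\kappa G_hw_h,\qquad A^2=\nu\|u'\|_\Gamma^2+\|y'\|^2+\|w_h\|^2.$$

Then $y_h-\bar y=y'-\tilde e$. Computing $a(y',p_h-\tilde p)$ in two ways gives

$$(p_h-\tilde p,u')_\Gamma+\kappa(p_h-\tilde p,w_h)=(y'-\tilde e,y')-\langle\mu_h-\mu,y'\rangle.$$

Take $u=\tilde u$ in (3.10), test the last equation of (3.9) with $w_h$, and add. This yields

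$$A^2\le\langle\mu_h,y'+\eta w_h\rangle-\langle\mu,y'\rangle+\mathcal R,\qquad\mathcal R=(\tilde e,y')-(\nu\tilde u+\tilde p,u')_\Gamma-\kappa(\tilde p,w_h).$$

Now $s_h=y'+\eta w_h-\tilde e+g$. Let $m$ be the averaged measure $\mu^t$ with $t=1$. From $\langle\mu_h,s_h\rangle=0\le\langle m,s_h\rangle$ we get

$$A^2+\langle\mu_h,g\rangle\le\langle\mu_h-m,\tilde e\rangle+\langle m,g\rangle+\langle m-\mu,y'\rangle+\eta\langle m,w_h\rangle+\mathcal R.$$

The first term on the right is at most $C\beta_h$. The second is at most $C\theta^2$, since $g$ is Lipschitz and $\langle\mu,g\rangle=0$. By (2.1), (3.2) and (3.4), the third is at most $C(\theta^2+h^{3/2}+\kappa)A$. By Lemma 4.1, the fourth is at most $C\theta A$.

For the last term, (2.3), (2.5) and (3.7) give

$$-(\nu\bar u+\bar p,u')_\Gamma\le(\nu\bar u+\bar p,\tilde u-\bar u)_\Gamma\le Ch^2.$$

With (3.5) and (3.7), it follows that $\mathcal R\le Ch^2+C(h+\kappa)A$. Young's inequality and $E\le C(A+h)$ prove the estimate.

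For a test problem with $\bar u=0$, we have $\tilde u=0$, $\tilde e=0$, and $\bar p=0$ on $\Gamma$. Then $\mathcal R\le C(h^{3/2}+\kappa)A$ and $E\le CA$. ∎

## 5. Lower bounds

All problems in this section are test problems. We write $e_h:=(S-S_h)\bar u$, so that

$$s_h=g-e_h+z_h+S_h(u_h-\bar u).\tag{5.1}$$

We also use the positive solution $Y_0:=S1/(S1)(x_0)$.

### 5.1. Two inequalities for the discrete multiplier

**Lemma 5.1.** *For test problems with data in $\mathcal D_M$ and all $\kappa,\eta\ge0$,*

$$|\mu_h-\delta_{x_0}|_*\le C(E+h^{3/2}).\tag{5.2}$$

*Moreover, uniformly for measures $m\ge0$ of bounded mass,*

$$\langle\mu_h-m,\ g-e_h+z_h\rangle\le C\big(|m-\delta_{x_0}|_*+E+h^{3/2}\big)E.\tag{5.3}$$

*Proof.* The function $\zeta_h=\nu u_h+p_h|_\Gamma$ lies in $U_h$ and is uniformly bounded by Lemma 3.3. So $u=I_h\bar u-t\zeta_h$ is admissible in (3.10) for a fixed small $t>0$. This gives $t\|\zeta_h\|_\Gamma\le\|I_h\bar u-u_h\|_\Gamma\le E+Ch^2$. On $\Gamma$ we have $\nu\bar u+\bar p=0$, and therefore

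$$G(\mu_h-\delta_{x_0})=\nu(u_h-\bar u)+G(y_h-\bar y)+(G_h-G)(y_h-y_d-\mu_h)-\zeta_h.$$

With (3.5), this proves (5.2).

By (3.11), $\langle\mu_h-m,s_h\rangle\le0$. By (5.1), the left side of (5.3) is thus at most $(G_h(m-\mu_h),u_h-\bar u)_\Gamma$. Now apply (3.5) and (5.2). ∎

### 5.2. Arbitrary meshes

The first example has an analytic state bound and one nondegenerate touching point.

**Proposition 5.2.** *There are $\bar u\in\mathcal U$ and a ball $B\subset\Omega'$ with the following property. For every discretization sequence with $\kappa+\theta=o(h)$ and almost every $x_0\in B$, the test problem $(\bar u,x_0,|x-x_0|^2)$ satisfies $\limsup_jE_j/h_j>0$.*

*Proof.* By Lemma 2.1 applied to $e^{x_1}$, there is $\bar u\in\mathcal U$ with $\partial_1^2\bar y>0$ on the closure of a ball $B\subset\subset\Omega'$. After scaling $\bar u$ down, (2.1) and (3.3) give $|\bar u|\le u_*$ and

$$|D^2\bar y|\le1,\qquad|\nabla e_h|\le\varrho h/2$$

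on the convex hull of $\Omega'$. Here $|D^2\bar y|$ is the spectral norm.

Each element $T\subset B$ contains a ball $B_{3\varrho h}(x_T)$, and $\partial_1e_h-\partial_1\bar y$ is constant on $T$. Hence $B_{\varrho h}(x_T)$ contains a ball of radius $c_1h$ on which $|\nabla e_h|\ge c_1h$, with a fixed $c_1>0$. Let $W_j$ be the union of these balls for the $j$-th mesh. For every $k$, the set $B\setminus\bigcup_{j\ge k}W_j$ has no density point in $B$ and is therefore a null set. So almost every $x_0\in B$ lies in infinitely many $W_j$.

Fix such an $x_0$, and suppose that $E=o(h)$ along these indices. By (3.12), (4.1) and an inverse estimate, $\nabla z_h=o(h)$ uniformly. By (2.1) and (3.3), the same holds for $\nabla S_h(u_h-\bar u)$ on the convex hull of $\Omega'$. There, $f_h:=s_h-g$ thus satisfies

$$\nabla f_h=-\nabla e_h+o(h),\qquad|\nabla f_h|\le\varrho h.$$

Since $f_h(x_0)\ge0$, every zero $x$ of $s_h$ satisfies

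$$|x-x_0|^2\le f_h(x_0)-f_h(x)\le\varrho h|x-x_0|.$$

So all zeros lie in the interior of the element that contains $x_0$. On this element $D^2s_h=2\,\mathrm{Id}-D^2\bar y$ is positive definite. Since $\mu_h\ne0$ by (5.2), there is exactly one zero $x_h$. Thus $\mu_h=\alpha_h\delta_{x_h}$ and $\nabla s_h(x_h)=0$.

Testing (5.2) with the entire solutions $e^{\pm(x-x_0)_i}$ gives $\alpha_he^{\pm(x_h-x_0)_i}=1+o(h)$. Hence $|x_h-x_0|=o(h)$ and $\nabla s_h(x_0)=o(h)$. As $\nabla g(x_0)=0$, we obtain $\nabla e_h(x_0)=o(h)$. This contradicts $x_0\in W_j$. ∎

### 5.3. The logarithm

On an unbalanced family, $e_h$ changes by a multiple of $h^2|\log h|$ between two scales that are different powers of $h$. We place contact points at the larger scale and none between the two.

**Proposition 5.3.** *Consider a sequence of meshes with $h_j\to0$ from a family that is unbalanced at $x_0$, and let $n\ge2$ be an integer. There are a subsequence and a fixed test problem with $y_c\in C^{n-1,1}(\overline{\Omega'})$ such that, along this subsequence,*

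$$\liminf_j\frac{E_j}{h_j|\log h_j|^{1/2}}>0$$

*for every choice of parameters with $\kappa+\theta=o(h|\log h|^{1/2})$. The data lie in a class $\mathcal D_M$ with $M$ depending only on the family and on $n$.*

*Proof.* Take $x_0=0$, and let $\bar u$ and $c_0$ be given by Lemma 3.2(ii) with $\gamma=1/(8n)$. Put

$$\sigma=h|\log h|^{1/2},\qquad r=\sigma^{1/n}.$$

Pass to a subsequence with $r_1\le\frac14$, $B_{2r_1}(0)\subset\Omega'$ and $2r_{j+1}\le r_j^{3/2}$. Let $\varphi$ be the polar angle of $x'$.

*Step 1: a competing multiplier.* Choose a quadrature formula for the mean over the unit sphere as follows. For $d=2$, take the $n$ points with $\cos n\varphi=1$ and equal weights. For $d=3$, combine these angles with the $n$-point Gauss rule in $x_3$. The formula has positive weights, is exact for polynomials of degree less than $n$, and has no node with $x'=0$.

Let $m$ be this formula scaled to radius $r$ and divided by $\Phi(r)$. Taylor's theorem, the mean value formula and (2.1) give $|\langle m-\delta_0,Su\rangle|\le Cr^n\|u\|_\Gamma$. Thus

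$$|m-\delta_0|_*\le C\sigma.\tag{5.4}$$

*Step 2: the state bound.* Let $K$ be a compact neighborhood of the unscaled nodes inside

$$\{\tfrac12<|x|<2,\ x'\ne0,\ \cos n\varphi>0\}.$$

Choose a smooth $\hat g$ with $0\le\hat g\le1$ that vanishes at the nodes and equals one outside $K$. Define

$$g(x)=|x|^n\prod_i\hat g(x/r_i).$$

The sets $r_iK$ are disjoint, so $|D^kg(x)|\le C|x|^{n-k}$ for $k\le n$ and $x\ne0$. Hence $g\in C^{n-1,1}$, with a bound independent of the subsequence. Also $\langle m,g\rangle=0$ for every $j$.

*Step 3: the discrete multiplier stays at the origin.* Suppose that $E=o(\sigma)$ along a further subsequence. Theorem 4.2 gives $\langle\mu_h,g\rangle\le C\sigma^2$. The entire solution $Y=I_n(|x'|)\cos n\varphi$ satisfies $|Y|\le C|x|^n$ in $\Omega$, and $Y\ge cr_i^n$ on each $r_iK$. Therefore

$$Y\ge c\sigma\mathbf 1_{K_j}-Cg,\qquad K_j:=\bigcup_{i\le j}r_iK.$$

By (5.2) and $Y(0)=0$, we have $\langle\mu_h,Y\rangle=o(\sigma)$. It follows that $\mu_h(K_j)\to0$.

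On $\{|x|>r^{3/2}\}\setminus K_j$ we have $g=|x|^n\ge\sigma^{3/2}$, so this set has mass at most $C\sigma^{1/2}$. Finally, $\langle\mu_h,Y_0\rangle\to1$ by (5.2). Altogether,

$$\mu_h(\{|x|>r^{3/2}\})\to0,\qquad\mu_h(\{|x|\le r^{3/2}\})\to1.$$

*Step 4: comparison.* We have $|e_h|\le C\sigma^2$ in $\Omega'$, $r^{3/2}\ge h$, and $h^2\log(1/r)=(1/n+o(1))\sigma^2$. Lemma 3.2(ii) yields

$$\langle\mu_h,-e_h\rangle\ge c_0\Big(\frac3{2n}-\gamma+o(1)\Big)\sigma^2,\qquad\langle m,-e_h\rangle\le c_0\Big(\frac1n+\gamma+o(1)\Big)\sigma^2.$$

By (3.12) and (4.1), $z_h=o(\sigma^2)$ uniformly. So the left side of (5.3) is at least $(c_0/(4n)+o(1))\sigma^2$. By (5.4), its right side is $o(\sigma^2)$, a contradiction. ∎

The unregularized scheme and all parameters satisfying (1.2) meet the hypotheses on $\kappa+\theta$ in Propositions 5.2 and 5.3.

### 5.4. The regularization

We now take $\bar u=0$ and fix $x_0\in\Omega'$. Then $e_h=0$ and $\bar p=-\chi G\delta_{x_0}\le0$. The gap ranges over

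$$X=\{g\in C(\overline{\Omega'}):\ g\ge0,\ g(x_0)=0,\ \operatorname{Lip}g\le1\}.$$

First we exclude large parameters.

**Lemma 5.4.** *If $E_j\to0$ along a discretization sequence for the test problem $(0,x_0,|x-x_0|)$, then $\kappa_j+\eta_j\to0$.*

*Proof.* We have $\kappa G_hw_h=y_h-S_hu_h\to0$ in $L^2(\Omega)$. By (3.9), (3.11) and (5.1),

$$\|w_h\|^2=\langle\mu_h,z_h\rangle-(y_h-y_d,\kappa G_hw_h)=-\langle\mu_h,g\rangle+o(1).$$

Hence $w_h\to0$ and $\langle\mu_h,g\rangle\to0$. Since $\langle\mu_h,Y_0\rangle\to1$ by (5.2), the measures $\mu_h$ converge weakly-$*$ to $\delta_{x_0}$. By (3.4), $p_h\rightharpoonup\bar p$ in $L^2(\Omega)$. As $(\bar p,1)<0$, we obtain for large $j$

$$c(\kappa+\eta)\le\eta\langle\mu_h,1\rangle-\kappa(p_h,1)=(w_h,1)\to0.\qquad∎$$

The contact set of the next example consists of $x_0$ and a spherical cap around it. The full sphere would reproduce $\delta_{x_0}$ exactly by the mean value formula. We open it just far enough to create a prescribed defect.

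**Proposition 5.5.** *Consider a discretization sequence with $\sigma:=\kappa+\theta\to0$ and $\sigma\ge ch$. Let $\overline{B_R(x_0)}\subset\Omega'$ and $\gamma>0$. There are closed sets $Z_j$ with $x_0\in Z_j\subset\overline{B_R(x_0)}$ and the following property. If $g_j\in X$ vanishes on $Z_j$ and $g_j\ge\gamma\operatorname{dist}(\cdot,Z_j)$, then the test problems $(0,x_0,g_j)$ satisfy $\liminf_jE_j/\sigma_j>0$.*

*Proof.* The constants may depend on $R$ and $\gamma$.

*Step 1: the cap.* For $|\lambda|\le R$ define

$$K^\lambda=\{x\in\partial B_R(x_0):(x-x_0)_1\ge\lambda\},\qquad D(\lambda)=\min\{|m-\delta_{x_0}|_*:\ m\ge0,\ \operatorname{supp}m\subset K^\lambda\}.$$

For $m\ge0$ we have $\|m\|_{\mathcal M}\le C\langle m,Y_0\rangle\le C|m|_*$. So the minimum is attained, by measures of uniformly bounded mass. The caps depend continuously on $\lambda$ in the Hausdorff distance. By the remark after (2.2), $D$ is continuous.

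The mean value formula gives $D(-R)=0$. Testing with $e^{\pm(x-x_0)_1}$ gives $D(R)>0$. For large $j$ we can therefore choose a cap $K$ with $D=\sigma$. Let $m$ be a minimizer, and put $Z=K\cup\{x_0\}$.

Every weak-$*$ limit $m_\infty$ of these minimizers satisfies $|m_\infty-\delta_{x_0}|_*=0$. Test this with the entire solutions that are products of a radial function and a spherical harmonic. It follows that $m_\infty$ is the mean over $\partial B_R(x_0)$ divided by $\Phi(R)$. So the whole sequence converges to this measure. It has no atoms, and $\ell\to0$, so

$$\sup_xm(B_{2\ell}(x))\to0.\tag{5.5}$$

*Step 2: a separating solution.* Let $q=\sigma^{-1}G(m-\delta_{x_0})|_\Gamma$, so that $\|q\|_\Gamma=1$. The optimality conditions for $m$ say that $Sq\ge0$ on $K$ and $\langle m,Sq\rangle=0$. By (2.2), $(Sq)(x_0)=-\sigma$. Thus $Y=Sq+\sigma Y_0$ vanishes at $x_0$, is at least $c\sigma$ on $K$, and is uniformly Lipschitz on $\overline{\Omega'}$. Let $V$ be the set of points closer to $K$ than to $x_0$. Then

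$$Y\ge c\sigma\mathbf 1_V-C\operatorname{dist}(\cdot,Z).$$

*Step 3: concentration.* Suppose that $E=o(\sigma)$ along a subsequence. We may assume that $\kappa/\sigma\to\alpha\in[0,1]$. The second part of Theorem 4.2 gives

$$\|w_h\|\le C\sigma,\qquad\langle\mu_h,\operatorname{dist}(\cdot,Z)\rangle\le C\sigma^2.$$

By (5.2), $\langle\mu_h,Y\rangle=o(\sigma)$, so $\mu_h(V)\to0$. Outside $V$ we have $\operatorname{dist}(x,Z)=|x-x_0|$. Since $\langle\mu_h,Y_0\rangle\to1$, we conclude that

$$\mu_h\overset{*}{\rightharpoonup}\delta_{x_0},\qquad\mu_h(B_{C\sigma^2}(x_0))\ge\tfrac12\ \text{ for large }j.\tag{5.6}$$

*Step 4: comparison.* Fix $t\in(0,1]$. The averaged measure $m^t$ satisfies $|m^t-\delta_{x_0}|_*\le C\sigma$ and $\langle m^t,g\rangle\le Ct\sigma^2$. By Lemma 4.1 and (5.5), $\eta\langle m^t,w_h\rangle=o(\sigma^2)$. So (5.3) gives

$$\eta\langle\mu_h,w_h\rangle+\kappa\langle\mu_h-m^t,G_hw_h\rangle\le Ct\sigma^2+o(\sigma^2),\tag{5.7}$$

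with $C$ independent of $t$. We bound both terms on the left from below.

Since $\langle\mu_h,G_h\mu_h\rangle\ge0$, we have $\langle\mu_h,p_h\rangle\le C$. By (4.1), $\eta=o(\sigma)$. Hence (3.9) yields

$$\eta\langle\mu_h,w_h\rangle\ge\eta^2\|P_h\mu_h\|^2-o(\sigma^2).$$

Test $P_h\mu_h$ with the sum of the nodal basis functions whose supports meet the ball in (5.6). This gives $\|P_h\mu_h\|^2\ge c(h+\sigma^2)^{-d}$. Using (4.1) and $\ell\ge\frac12(\theta/\sigma)^2(h+\sigma^2)$, we obtain

$$\liminf\ \sigma^{-2}\eta\langle\mu_h,w_h\rangle\ge c(1-\alpha)^{2d+2}.\tag{5.8}$$

For the second term, (5.6) and (3.4) give $p_h\rightharpoonup\bar p$ in $L^2(\Omega)$. The functions $\eta P_h\mu_h/\sigma=(w_h+\kappa p_h)/\sigma$ are bounded in $L^2(\Omega)$. Their inner products with $I_hf$ tend to zero for continuous $f$, because $\eta=o(\sigma)$. Hence $w_h/\sigma\rightharpoonup-\alpha\bar p$. By (3.4) and the compactness of $G:L^2(\Omega)\to C(\bar\Omega)$, the functions $G_hw_h/\sigma$ converge uniformly to $\alpha W$, where $W=-G\bar p$. Therefore

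$$\sigma^{-2}\kappa\langle\mu_h-m^t,G_hw_h\rangle\to\alpha^2\big(W(x_0)-\langle m_\infty,W\rangle\big).\tag{5.9}$$

The number $\langle m_\infty,W\rangle$ is the value at $x_0$ of the solution of the homogeneous equation in $B_R(x_0)$ with boundary values $W$. In this ball $-\Delta W+W=-\bar p>0$. By the maximum principle, the bracket in (5.9) is positive.

Now (5.7)–(5.9) give $(1-\alpha)^{2d+2}+\alpha^2\le Ct$ for every $t\in(0,1]$, which is impossible. ∎

## 6. Sharp error estimates

We can now state the main results. Put $\rho_h=h|\log h|^{1/2}$ when the meshes are taken from a fixed unbalanced family, and $\rho_h=h$ otherwise. The first theorem concerns rates for fixed data.

**Theorem 6.1.** *Let Assumptions 1.1 and 1.2 hold. There is $M_0$ with the following property. Consider any discretization sequence and numbers $\tau_j>0$. Suppose that $E_j=O(\tau_j)$ for each pair of data in $\mathcal D_{M_0}$, with a constant that may depend on the data. Then*

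$$\min\{1,\ \rho_{h_j}+\kappa_j+\theta_j\}=O(\tau_j).$$

*The number $M_0$ depends only on the quantities in the two assumptions and, in the unbalanced case, on the family.*

*Proof.* Choose $M_0$ so that $\mathcal D_{M_0}$ contains the test problems of Proposition 5.2, those of Proposition 5.3 with $n=2$ in the unbalanced case, and all $(0,x_0,g)$ with $g\in X$.

If the assertion fails, then $\tau=o(\min\{1,\rho_h+\kappa+\theta\})$ along a subsequence. In particular $\tau\to0$, and Lemma 5.4 gives $\kappa+\theta\to0$. After passing to a further subsequence, either $\kappa+\theta=o(\rho_h)$ or $\kappa+\theta\ge c\rho_h$. In the first case $\tau=o(\rho_h)$, which contradicts Proposition 5.2 or 5.3.

In the second case $\tau=o(\kappa+\theta)$, and we use the category argument of the uniform boundedness principle. The set $X$ is complete in the maximum norm. For fixed $j$, the error $E_j(g)$ of the test problem $(0,x_0,g)$ is continuous on $X$. Indeed, subtracting the systems (3.9)–(3.11) for two gaps bounds the squared distance of the two solutions by $C\|g-\tilde g\|_{L^\infty}$.

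The closed sets $\{g:E_j(g)\le k\tau_j\text{ for all }j\}$, $k\in\mathbb N$, cover $X$. By Baire's theorem, one of them contains a ball of $X$ about some $g_0$. For small $R,\gamma>0$ and the sets $Z_j$ of Proposition 5.5, all the functions

$$g_j=(1-\gamma)(g_0-R)_++\gamma\operatorname{dist}(\cdot,Z_j)$$

lie in this ball. They vanish on $Z_j$, because $g_0\le R$ there. Proposition 5.5 gives $\kappa+\theta=O(\tau)$, a contradiction. ∎

Let $\mathcal E_M$ be the supremum of $E$ over $\mathcal D_M$, for a given mesh and given parameters.

**Theorem 6.2.** *Let Assumptions 1.1 and 1.2 hold, and let $M\ge M_0$. There are $c,C,h_0>0$ such that $\mathcal E_M$ satisfies (1.3) for all meshes with $h\le h_0$ and all $\kappa,\eta\ge0$. Moreover, with constants that depend on the family,*

$$
\mathcal E_M\asymp\begin{cases}\min\{1,\ h+\kappa+\theta\}&\text{on a balanced family},\\[2pt]\min\{1,\ h|\log h|^{1/2}+\kappa+\theta\}&\text{on an unbalanced family}.\end{cases}
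$$

*Proof.* The upper bounds follow from Theorem 4.2, Lemma 3.3, (3.6) and Lemma 3.2(i). If a lower bound failed, there would be a discretization sequence with $\mathcal E_M=o(\min\{1,\rho_h+\kappa+\theta\})$. This contradicts Theorem 6.1 with $\tau=\mathcal E_M+h^2$. ∎

**Corollary 6.3.** *Let Assumptions 1.1 and 1.2 hold. Along a discretization sequence, (1.1) holds for all data in $\bigcup_M\mathcal D_M$, with a constant depending on the data, if and only if (1.4) holds.*

*Proof.* By Theorems 4.2 and 6.1, the estimate is equivalent to $\kappa+\theta=O(h|\log h|^{1/2})$. This condition and (1.4) each imply $\theta^2\le h$ for small $h$, and then $\theta=\eta h^{-d/2}$. ∎

**Example 6.4.** Let $\Omega=(0,1)^2$ and $\Omega'=(\frac14,\frac34)^2$. The coarse mesh with one diagonal has no interior vertex, so its refinements are balanced. For the coarse mesh with both diagonals, (3.8) gives $Q_{x_*}(\mathrm{Id})=1/3$ at the center, so its refinements are unbalanced. Without regularization, or under (1.2), the worst-case errors have the exact orders $h$ and $h|\log h|^{1/2}$, respectively. The prismatic extension of the second family gives the exact order $h|\log h|^{1/2}$ for $\Omega=(0,1)^3$ and $\Omega'=(\frac14,\frac34)^3$.

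**Remark 6.5.** In the original variables, (3.12) reads $\|v_h\|\le C(\phi+\xi h^{-d/2})/\psi$. The experiment in [10, Table 6.1] has $d=2$, $\phi=\xi=1$, $\psi=\varepsilon^{-2}$, and $\varepsilon$ proportional to $h^3$. For these values the bound is $C\varepsilon^2/h=O(h^5)$. This is the order observed there, whereas the analysis in [10] predicts order four up to logarithms. In the last five rows of that table, $h\|v_h\|/\varepsilon^2$ lies between $0.098$ and $0.102$.

**Remark 6.6.** The lower bound in terms of $\kappa$ and $\theta$ uses state bounds that are only Lipschitz, as admitted in [10]. We do not claim that (1.4) is necessary for smoother classes. Individual problems may also converge faster than the worst case.

## Appendix A. Proof of Lemma 3.2

Expansions on piecewise uniform meshes are due to Blum, Lin and Rannacher [2], see also [1]. We derive the version needed here.

**Lemma A.1.** *Let $d=2$, consider the uniform refinements of a coarse mesh, and let $\omega\subset\subset\Omega$. If $y\in H^2(\Omega)$ solves $-\Delta y+y=0$, then for $x\in\bar\omega$*

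$$(y-R_hy)(x)=-\frac1{2\pi N^2}\sum_{x_*\in\bar\omega}Q_{x_*}(D^2y(x_*))\log\frac1{|x-x_*|+h}+O(h^2)\|y\|_{H^2(\Omega)},$$

*where the sum runs over coarse vertices.*

*Proof.* Let $\|y\|_{H^2}=1$. Multiply $y$ by a cutoff function that equals one near $\bar\omega$, and call the product $\hat y\in C_c^\infty(\Omega)$. Its $C^4$ norm is bounded. The $L^2$ estimate and (3.1) show that the Ritz error of $y-\hat y$ is $O(h^2)$ on $\bar\omega$. With nodes $x_i$ and nodal basis functions $\varphi_i$, we have

$$R_h\hat y-I_h\hat y=\sum_it_i\,G_h\delta_{x_i},\qquad t_i=a(\hat y-I_h\hat y,\varphi_i).\tag{A.1}$$

Expand $\hat y$ about $x_i$. The zero order part of $a$ and the fourth order Taylor remainder contribute $O(h^4)$ to $t_i$. The cubic term contributes $O(h^3)$. It contributes nothing if $x_i$ is interior to a coarse triangle, because the patch is then symmetric about $x_i$.

Let $q$ be the quadratic term, with Hessian $H$. Let $T$ be a triangle at $x_i$, with edge vectors $b_k$ as in (3.8). On the $k$-th edge, the mean of $q-I_hq$ is $-b_k^\top Hb_k/12$, and $|b_k|\partial_n\varphi_i=-b_k\cdot b_0/(2|T|)$. Integration by parts gives

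$$\int_T\nabla(q-I_hq)\cdot\nabla\varphi_i=\frac1{24|T|}\sum_k(b_k\cdot b_0)\,b_k^\top Hb_k.$$

If $x_i$ is not a coarse vertex, its patch consists of two halves with three triangles each. The triangles of one half have the same oriented edge vectors, up to a common sign that does not affect the formula. Each of the three vectors occurs once as $b_0$. Since they add up to zero, each half contributes zero. Consequently:

- $t_i=O(h^4)$ inside coarse triangles;
- $t_i=O(h^3)$ inside coarse edges;
- $t_i=N^{-2}Q_{x_i}(D^2\hat y(x_i))+O(h^3)$ at coarse vertices.

On $V_h$, the functional $\delta_{x_i}$ is represented by a function $f_i$ supported in one triangle at $x_i$, with $|f_i|\le Ch^{-2}$ and integral one. By (3.4),

$$G_h\delta_{x_i}(x)=Gf_i(x)+O(1)=\frac1{2\pi}\log\frac1{|x-x_i|+h}+O(1)$$

for $x$ and $x_i$ in a fixed compact subset of $\Omega$. The logarithm is integrable over triangles and segments, so the first two kinds of nodes contribute $O(h^2)$ to (A.1). So do the coarse vertices outside $\bar\omega$. Since $\hat y-I_h\hat y=O(h^2)$, the lemma follows. ∎

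*Proof of Lemma 3.2.* Part (i) follows from Lemma A.1, since $S_hu=R_hSu$ and $\|Su\|_{H^2}\le C\|u\|_{H^1(\Gamma)}$.

For (ii), the matrices $bb^\top$ with unit vectors $b\in\mathbb R^2$ span the symmetric matrices. So one of the planar entire solutions $y^*=\pm e^{b\cdot x'}$ has $Q_{x_0'}(D^2y^*(x_0'))>0$. Let $e^*$ be its planar Ritz error. Since $h$ is a fixed multiple of $1/N$, Lemma A.1 gives

$$e^*=-c^*h^2\log\frac1{|x'-x_0'|+h}+O(h^2),\qquad c^*>0,$$

on a small ball $B$ about $x_0$.

For $d=3$, we regard these functions as independent of $x_3$. Planar finite element functions then belong to $V_h$, and $a(e^*,\varphi_i)=0$ for every interior node. To see the latter, translate the two layers that carry $\varphi_i$ onto a single layer. The two pieces of $\varphi_i$ add up to the planar basis function, so the planar Galerkin orthogonality applies.

In both dimensions, we may therefore apply (3.1) to $(S-S_h)\bar u-e^*$, for any $\bar u\in\mathcal U$. With $B\subset\subset\omega_1\subset\subset\Omega$, this gives

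$$\|(S-S_h)\bar u-e^*\|_{L^\infty(B)}\le Ch^2|\log h|\,\|S\bar u-y^*\|_{C^2(\bar\omega_1)}+C(\bar u)h^2.$$

By Lemma 2.1, we can choose $\bar u$ so that the first term is at most $\frac12\gamma c^*h^2|\log h|$. Finally, multiply $\bar u$ and $c^*$ by a common positive factor to achieve $|\bar u|\le u_*$. ∎
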